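# A Reflection Proof of the Formula for the Riemannian Connection on Grassmann Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Absil, Mahony and Sepulchre represented $p$-planes in $\mathbb{R}^n$ by full-rank $n\times p$ matrices and showed that, for the canonical metric, the covariant derivative of a smooth vector field is a Euclidean derivative followed by an orthogonal projection. We prove their theorem by a sign argument. The difference between the two derivatives is bilinear, so it is fixed by the reflection in the $p$-plane, and the projection therefore annihilates it. The proof computes no Lie bracket and no derivative of the metric, and uses no theorem on Riemannian submersions or submanifolds. The known formulas for the Lie bracket, parallel transport, geodesics and the Newton iteration are recovered from it.

**Mathematics Subject Classifications (2020):** 53C05, 53C35, 14M15, 65J05.

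**Key words:** Grassmann manifold, horizontal lift, Levi-Civita connection, reflection, geodesic, Newton method.

## 1. Introduction

To run Newton's method on a Riemannian manifold [15], one must be able to differentiate vector fields on it. When the unknown is a $p$-dimensional subspace of $\mathbb{R}^n$, stored as an $n\times p$ matrix $Y$ of rank $p$, the rule for doing so is the main theorem of Absil, Mahony and Sepulchre [1, Theorem 3.4]:

$$(\nabla_\eta\xi)_{\diamond Y}=\Pi_{Y_\perp}\,D\xi_\diamond(Y)[\eta_{\diamond Y}]. \tag{1}$$

Here $\nabla$ is the Riemannian connection of the canonical metric, the symbol $\diamond$ marks the matrix that represents a tangent vector, and $\Pi_{Y_\perp}$ projects onto the orthogonal complement of the subspace. The columns of $Y$ need not be orthonormal.

The proof in [1] checks that the right-hand side of (1) satisfies the axioms of the Riemannian connection. The torsion axiom rests on a formula for Lie brackets, established beforehand in a chart, and the metric axiom is obtained by differentiating the metric. A recent verification of the axioms, for orthonormal bases, is in [8, Proposition 47].

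Other derivations go through a second manifold. One may view the Grassmann manifold as the base of a Riemannian submersion and apply O'Neill's lemma [13] to the connection of the total space; see [2, Section 5.3], and [6] for the geometry in orthonormal bases. One may also embed it as a set of projectors, as Machado and Salavessa [11] and Helmke, Hüper and Trumpf [9] do. Bendokat, Zimmermann and Absil [3, Proposition 3.1] give the connection both for projectors and for orthonormal bases. Rabenoro and Pennec [14] obtain it from a general formula for normal homogeneous spaces.

The work closest to ours concerns symmetric spaces. It is a classical observation, going back to Cartan, that a tensor of odd order vanishes at a point if it is invariant under the symmetry at that point. In particular, a symmetric space has only one connection invariant under its symmetries; see [12] and [10, Chapter XI]. Bertelson and Bieliavsky [4, formula (1)] express that connection through the symmetry $s_x$ as $(\nabla_\eta\xi)_x=\frac12[\eta,\xi+(s_x)_*\xi]_x$, and their identity offers a closely related route to (1). Reflections of an ambient Euclidean space also underlie Ferus's theory of symmetric submanifolds [7].

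The sign argument is thus not ours. Our contribution is to apply it to a matrix-valued quantity: the difference between the lifted covariant derivative and the *unprojected* Euclidean derivative. This difference does not vanish in general, but the sign argument shows that its columns lie in the span of $Y$, which is exactly what (1) says. We never have to check that the right-hand side of (1) defines a connection. We have not found this derivation in the literature.

Beyond basic facts about smooth manifolds, the proof of (1) needs only the existence and uniqueness of the Riemannian connection [5, Chapter 2], which the statement itself presupposes. No result of [1] is assumed.

Section 2 fixes the notation. Section 3 contains the proof of (1) and its geometric consequences. The Newton iteration is written out in Section 4, and Section 5 concludes.

## 2. The Grassmann Manifold

We keep the notation of [1]. Let $1\le p\le n$. Write $\mathrm{Grass}(p,n)$ for the set of $p$-dimensional subspaces of $\mathbb{R}^n$, and $\mathrm{ST}(p,n)$ for the open set of matrices of rank $p$ in $\mathbb{R}^{n\times p}$. The usual smooth structure of $\mathrm{Grass}(p,n)$ is the one for which

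$$\pi:\mathrm{ST}(p,n)\to\mathrm{Grass}(p,n),\qquad Y\mapsto\operatorname{span}(Y),$$

is a submersion. The fiber through $Y$ is $\{YM: M\in \mathrm{GL}_p\}$, so the kernel of $d\pi(Y)$ is the *vertical space* $V_Y=\{Ym:m\in\mathbb{R}^{p\times p}\}$. The *horizontal space* $H_Y=\{Z\in\mathbb{R}^{n\times p}:Y^TZ=0\}$ is a complement of $V_Y$. Left multiplication by

$$\Pi_{Y_\perp}:=I-Y(Y^TY)^{-1}Y^T$$

is the projection onto $H_Y$ along $V_Y$.

Every $Q$ in the orthogonal group $O_n$ induces a diffeomorphism $\mathcal{Y}\mapsto Q\mathcal{Y}$ of $\mathrm{Grass}(p,n)$. We write $Q_*$ for its action on tangent vectors and on vector fields, so that $(Q_*\xi)_{Q\mathcal{Y}}=Q_*(\xi_{\mathcal{Y}})$ for a vector field $\xi$.

## 3. Riemannian Structure on $\mathrm{Grass}(p,n)$

Sections 3.1 and 3.2 recall the objects that appear in (1). The proof is in Section 3.3.

### 3.1. TANGENT VECTORS

Let $Y$ span $\mathcal{Y}$. The map $d\pi(Y)$ restricts to an isomorphism from $H_Y$ onto $T_{\mathcal{Y}}\mathrm{Grass}(p,n)$. The preimage of a tangent vector $\eta$ is its *horizontal lift* $\eta_{\diamond Y}$. Since this isomorphism depends smoothly on $Y$, a smooth vector field $\xi$ has a smooth matrix-valued lift $\xi_\diamond:W\mapsto\xi_{\diamond W}$. Its Euclidean directional derivative is

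$$D\xi_\diamond(Y)[Z]:=\frac{d}{dt}\,\xi_{\diamond(Y+tZ)}\Big|_{t=0}.$$

For $M\in\mathrm{GL}_p$ and $Q\in O_n$ one has

$$\eta_{\diamond YM}=\eta_{\diamond Y}M, \tag{2}$$

$$(Q_*\eta)_{\diamond QY}=Q\,\eta_{\diamond Y}. \tag{3}$$

Indeed, the right-hand sides are horizontal at $YM$ and $QY$ respectively. They project to $\eta$ and $Q_*\eta$, as one sees by differentiating $\pi(WM)=\pi(W)$ and $\pi(QW)=Q\pi(W)$.

### 3.2. METRIC

The canonical metric is

$$\langle\xi,\eta\rangle_{\mathcal{Y}}:=\operatorname{trace}\big((Y^TY)^{-1}\xi_{\diamond Y}^T\,\eta_{\diamond Y}\big). \tag{4}$$

By (2), its value is the same for all bases $Y$ of $\mathcal{Y}$. By (3), every $Q\in O_n$ acts as an isometry.

### 3.3. RIEMANNIAN CONNECTION

An *affine connection* assigns to a vector $\eta$ at $\mathcal{Y}$ and a smooth field $\xi$ near $\mathcal{Y}$ a vector $\nabla_\eta\xi$ at $\mathcal{Y}$. It is linear in each argument, depends only on the germ of $\xi$, takes smooth fields to smooth fields, and satisfies the Leibniz rule

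$$\nabla_\eta(f\xi)=(\eta f)\,\xi_{\mathcal{Y}}+f(\mathcal{Y})\,\nabla_\eta\xi$$

for smooth real functions $f$.

The *Riemannian connection* is the unique affine connection that is torsion-free and compatible with the metric. Transporting it by an isometry gives a connection with the same two properties. Hence, by uniqueness, the Riemannian connection of (4) is invariant under every $Q\in O_n$:

$$\nabla_{Q_*\eta}\,Q_*\xi=Q_*\nabla_\eta\xi. \tag{5}$$

**THEOREM 3.1** (Riemannian connection). *Let $\nabla$ be the Riemannian connection of the metric (4). Let $Y\in\mathrm{ST}(p,n)$ span $\mathcal{Y}$, let $\eta\in T_{\mathcal{Y}}\mathrm{Grass}(p,n)$, and let $\xi$ be a smooth vector field defined near $\mathcal{Y}$. Then*

$$(\nabla_\eta\xi)_{\diamond Y}=\Pi_{Y_\perp}\,D\xi_\diamond(Y)[\eta_{\diamond Y}].$$

*The same formula holds at $\mathcal{Y}$ for any affine connection that satisfies (5) for the single reflection $Q=I-2\Pi_{Y_\perp}$.*

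In words, the Euclidean derivative of the lift and the lift of the covariant derivative differ by a vertical matrix.

*Proof.* Fix $Y$ and consider the difference

$$B(\eta,\xi):=D\xi_\diamond(Y)[\eta_{\diamond Y}]-(\nabla_\eta\xi)_{\diamond Y}\in\mathbb{R}^{n\times p}.$$

It is linear in $\eta$ and in $\xi$. If $\xi$ is replaced by $f\xi$, the Leibniz rule produces the same extra term $(\eta f)\,\xi_{\diamond Y}$ in both parts, so $B(\eta,f\xi)=f(\mathcal{Y})B(\eta,\xi)$. Expanding $\xi$ in a local frame, we see that $B(\eta,\xi)$ is a bilinear function of the two vectors $\eta$ and $\xi_{\mathcal{Y}}$.

Let $R:=I-2\Pi_{Y_\perp}\in O_n$. Then $RY=Y$, and $RZ=-Z$ for $Z\in H_Y$. By (3), $R_*$ acts as $-\mathrm{id}$ on $T_{\mathcal{Y}}\mathrm{Grass}(p,n)$. Moreover, replacing $(\eta,\xi)$ by $(R_*\eta,R_*\xi)$ multiplies both parts of $B$ by $R$. For the first part, differentiate the identity $(R_*\xi)_{\diamond RW}=R\,\xi_{\diamond W}$ at $W=Y$ in the direction $\eta_{\diamond Y}$. For the second, use (5) and (3). Therefore

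$$R\,B(\eta,\xi)=B(R_*\eta,R_*\xi)=B(-\eta,-\xi)=B(\eta,\xi),$$

that is, $\Pi_{Y_\perp}B(\eta,\xi)=0$. Since $\Pi_{Y_\perp}$ fixes the horizontal matrix $(\nabla_\eta\xi)_{\diamond Y}$, this is the stated formula. $\square$

From now on, $\nabla$ is the Riemannian connection of (4). The remaining statements are those of [1], and we derive them from Theorem 3.1.

### 3.4. LIE DERIVATIVE

The bracket formula, which is the preparatory step in [1], now comes as a consequence.

**COROLLARY 3.2** (Lie bracket). *For smooth vector fields $\eta$ and $\xi$ defined near $\operatorname{span}(Y)$,*

$$[\eta,\xi]_{\diamond Y}=\Pi_{Y_\perp}\big(D\xi_\diamond(Y)[\eta_{\diamond Y}]-D\eta_\diamond(Y)[\xi_{\diamond Y}]\big).$$

*Proof.* Apply Theorem 3.1 to both terms of $[\eta,\xi]=\nabla_\eta\xi-\nabla_\xi\eta$. $\square$

### 3.5. PARALLEL TRANSPORT

A smooth curve $Y(t)$ in $\mathrm{ST}(p,n)$ is *horizontal* if $Y^T\dot Y=0$. In that case $\dot Y(t)$ is the horizontal lift of the velocity of $\mathcal{Y}(t):=\operatorname{span}(Y(t))$.

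**PROPOSITION 3.3** (Parallel transport). *Let $Y(t)$ be horizontal, let $\xi(t)$ be a smooth field along $\mathcal{Y}(t)$, and put $Z(t):=\xi(t)_{\diamond Y(t)}$. Then*

$$(\nabla_{\dot{\mathcal{Y}}}\xi)_{\diamond Y}=\Pi_{Y_\perp}\dot Z=\dot Z+Y(Y^TY)^{-1}\dot Y^TZ. \tag{6}$$

*In particular, $\xi$ is parallel if and only if the last expression vanishes identically.*

*Proof.* Write $\xi(t)=\sum_i a_i(t)\,e_i(\mathcal{Y}(t))$ in a local frame $(e_i)$. By definition, $\nabla_{\dot{\mathcal{Y}}}\xi=\sum_i(\dot a_ie_i+a_i\nabla_{\dot{\mathcal{Y}}}e_i)$. By Theorem 3.1, the lift of this vector is

$$\Pi_{Y_\perp}\sum_i\big(\dot a_i\,(e_i)_{\diamond Y}+a_i\,D(e_i)_\diamond(Y)[\dot Y]\big)=\Pi_{Y_\perp}\dot Z.$$

Differentiating $Y^TZ=0$ gives $Y^T\dot Z=-\dot Y^TZ$, and the second equality in (6) follows. $\square$

### 3.6. GEODESICS

Taking $Z=\dot Y$ in (6) shows that a horizontal curve spans a geodesic exactly when $\ddot Y$ is vertical for all $t$.

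**THEOREM 3.4** (Geodesics). *Let $Y_0\in\mathrm{ST}(p,n)$ span $\mathcal{Y}_0$ and let $\eta\in T_{\mathcal{Y}_0}\mathrm{Grass}(p,n)$. Take a thin singular value decomposition $\eta_{\diamond Y_0}(Y_0^TY_0)^{-1/2}=U\Sigma V^T$, with $U$ of size $n\times p$. The geodesic issued from $\mathcal{Y}_0$ with velocity $\eta$ is*

$$\mathcal{Y}(t)=\operatorname{span}\big(Y_0(Y_0^TY_0)^{-1/2}V\cos\Sigma t+U\sin\Sigma t\big),\qquad t\in\mathbb{R}. \tag{7}$$

*Proof.* The matrix $X:=Y_0(Y_0^TY_0)^{-1/2}V$ is an orthonormal basis of $\mathcal{Y}_0$, and $\eta_{\diamond X}=U\Sigma$ by (2). Hence $X^TU\Sigma=0$. The columns $x_j$ of $X$, together with those columns $u_j$ of $U$ for which $\sigma_j\ne0$, thus form an orthonormal family.

The $j$th column of $Y(t):=X\cos\Sigma t+U\sin\Sigma t$ is $x_j\cos\sigma_jt+u_j\sin\sigma_jt$. These columns are unit vectors that stay in fixed, mutually orthogonal subspaces. Consequently $Y^TY=I$ and $Y^T\dot Y=0$. The acceleration $\ddot Y=-Y\Sigma^2$ is vertical, so $Y(t)$ spans a geodesic. Its initial data are $Y(0)=X$ and $\dot Y(0)=\eta_{\diamond X}$. $\square$

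### 3.7. DISCUSSION

The proof of Theorem 3.1 has two steps: $B$ is bilinear, and $B$ commutes with a reflection. We compare it with the other proofs known to us by listing what each needs beyond the definitions.

- **Checking the axioms** [1, 8] requires a computation for the torsion and another for the metric.
- **The submersion proof** requires O'Neill's lemma, whose usual proof involves the Koszul formula and brackets of lifted fields. It also requires the connection of the total space. If that space consists of orthonormal bases, one must then pass to arbitrary bases.
- **The projector proof** requires the embedding, its tangent projection, the agreement of the induced metric with (4) up to a constant, and the Gauss formula. The result must then be translated into $n\times p$ matrices.
- **The familiar argument in an affine chart** requires showing that the metric is Euclidean to first order at the center, and converting between lifts and chart components.
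- **The uniqueness theorem for symmetric spaces** requires showing first that (1) defines an invariant connection. The identity of [4] must first be established, and its bracket then lifted. Both already contain a tensoriality and sign argument of the kind that makes up our whole proof.

The metric enters our argument only through the fact that $R$ is an isometry. The projector in (1) arises as $\frac12(I-R)$.

## 4. Newton Iteration on the Grassmann Manifold

The Riemannian Newton method [15] for a smooth vector field $\xi$ solves $\nabla_\eta\xi=-\xi_{\mathcal{Y}}$ for $\eta$, and then follows the geodesic with initial velocity $\eta$ for unit time. Its matrix form [1, Theorem 4.2] is now immediate.

**THEOREM 4.1** (Grassmann–Newton). *Let $\xi$ be a smooth vector field near $\mathcal{Y}=\operatorname{span}(Y)$, where $Y\in\mathrm{ST}(p,n)$. Assume that $\eta\mapsto\nabla_\eta\xi$ is invertible on $T_{\mathcal{Y}}\mathrm{Grass}(p,n)$. For the metric (4), the Newton step $\mathcal{Y}\mapsto\mathcal{Y}_+$ is obtained as follows.*

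1. *Find the unique $Z\in H_Y$ such that $\Pi_{Y_\perp}D\xi_\diamond(Y)[Z]=-\xi_{\diamond Y}$.*
2. *Take a thin singular value decomposition $Z(Y^TY)^{-1/2}=U\Sigma V^T$ and set*

$$\mathcal{Y}_+=\operatorname{span}\big(Y(Y^TY)^{-1/2}V\cos\Sigma+U\sin\Sigma\big).$$

*Proof.* By Theorem 3.1, the first step is the Newton equation written for $Z=\eta_{\diamond Y}$. The second is (7) at $t=1$. $\square$

The update printed in [1, equation (24)] has no factors $(Y^TY)^{-1/2}$. It should be read with $Y$ orthonormal, in which case it agrees with the one above.

## 5. Conclusion

The connection formula of [1] follows, for every full-rank basis and every smooth vector field, from the Leibniz rule and invariance under one reflection. The matrix expressions for brackets, parallel transport, geodesics and the Newton step then take a few lines each.
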